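\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{mathtools,amsthm,amssymb,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Pell}{Pell}

\title{Oscillating Rank Indicators: Tight Lower Bounds for\\ Softmax-and-Mask Approximations of IR Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiable information retrieval (IR) metrics can be built by applying a softmax to the document scores, lowering each score according to the weight it has just received, and repeating $K$ times. SmoothI is such a recursion, and it converges exponentially fast on every fixed list of distinct scores. We show that this convergence conceals a number of oscillations exponential in $K$. When one score moves across a list whose top scores are distinct, the true indicator of rank $K$ has variation $2$. In the zero-temperature limit, the variation of SmoothI is exactly $3^{K-1}$, provided the top $K$ scores lie in the upper half of the score range. Changing the masking rule helps little: over all continuous monotone rules that do not depend on the round or the temperature, the best worst-case limit is exactly the $K$-th Pell number, of order $(1+\sqrt2)^K$. The oscillations can also encode graphs. When $K$ and the temperature are part of the input, the maximum of SmoothI's P@$K$ or NDCG@$K$ over a linear ranker with a single parameter is NP-hard to approximate within $Q^{1-\varepsilon}$, where $Q$ is the number of queries. For the true metrics, the same problem is solved exactly in polynomial time.
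\end{abstract}

\section{Introduction}

IR metrics are piecewise constant functions of the document scores, so gradient-based learning replaces them with differentiable approximations. Such an approximation should be close to the metric, and it should be easier to optimize than the metric. Convergence theorems address only the first requirement.

We study the second requirement for SmoothI, introduced by Thonet et al.~\cite{smoothi}. SmoothI approximates the indicator of the first rank by a softmax. It then \emph{masks} the scores, lowering each according to its softmax weight, and starts again. The earlier relaxation of Pl\"otz and Roth~\cite{n3}, which we call N$^3$, has the same form with a different mask. Thonet et al.\ show that their error decreases exponentially with the inverse temperature $\alpha$ when the scores are distinct. They also report unstable gradients, which they attribute to the many paths in the computation graph and treat with a stop-gradient operator. One may then hope that a better analysis, or a better mask, would add a good regularity guarantee to their convergence guarantee.

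We determine how far such an improvement can go. Regularity is measured by the distance that the indicator of rank $K$ travels while one score moves across the others, a change of selected document counting for one. This \emph{variation} is $2$ for the true indicator. We obtain three results:
\begin{itemize}
\item For scores in $(0,1]$, and every list whose top $K$ scores are untied and lie in $(1/2,1)$, the variation of SmoothI and of N$^3$ tends to exactly $3^{K-1}$ as $\alpha\to\infty$. The lower bound comes with an explicit threshold on $\alpha$. The instability is thus a property of the function, however it is computed.
\item Every continuous monotone mask (Definition~\ref{def:mask}) has an open set of lists on which the limiting variation is at least the Pell number $\Pell_K\sim(1+\sqrt2)^K/\sqrt8$. A piecewise linear mask attains this value on all lists with untied top scores.
\item With $K$ and $\alpha$ part of the input, maximizing the P@$K$ or NDCG@$K$ of SmoothI or N$^3$ over one real parameter is NP-hard, even within a factor $Q^{1-\varepsilon}$ for $Q$ queries. Smoothing here turns a polynomial-time problem into an inapproximable one.
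\end{itemize}
Section~\ref{sec:prelim} defines masks and variation. Section~\ref{sec:osc} proves the first two results, and Section~\ref{sec:ir} derives the third. We compare them with earlier work in Section~\ref{sec:rel} and discuss their scope in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

A query comes with $N$ documents, numbered $0,\dots,N-1$, with scores $S_j\in(0,1]$ and relevance labels $rel(j)$. The cutoff satisfies $2\le K<N$. The rank indicator $I^r_j$ is $1$ if document $j$ has rank $r$, and $0$ otherwise. Given approximations $I^{r,\alpha}_j$, the smooth metrics of \cite{smoothi} are
\begin{equation}\label{eq:metrics}
\text{P@}K^\alpha=\frac1K\sum_{r=1}^K\sum_j rel(j)\,I^{r,\alpha}_j,
\qquad
\text{NDCG@}K^\alpha=\frac1{Z}\sum_{r=1}^K\frac{2^{\sum_j rel(j) I^{r,\alpha}_j}-1}{\log_2(r+1)},
\end{equation}
averaged over queries. The normalizing constant $Z$ equals $1$ when one label is $1$ and all others are $0$. We call $I^{r,\alpha}=(I^{r,\alpha}_j)_j$ the $r$-th \emph{row}, and write $x^+=\max\{x,0\}$.

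A mask should leave an unselected document in place, lower a document more when it receives more weight, and remove a fully selected document. We ask for little else.

\begin{definition}\label{def:mask}
A \emph{mask} is a continuous function $\Phi:\mathbb R\times[0,1)\to\mathbb R$ such that:
\begin{itemize}
\item for $u\in(0,1]$, the function $\Phi(u,\cdot)$ is non-increasing, $\Phi(u,0)=u$, and $\lim_{p\to1}\Phi(u,p)\le0$;
\item for $u\le0$ and $p\le1/2$, one has $\Phi(u,p)\le0$.
\end{itemize}
Given $\alpha>0$ and a fixed $\lambda\in[1/2,1]$, let $\alpha_r=\alpha\lambda^{r-1}$. The associated recursion is
\begin{equation}\label{eq:rec}
u^1_j=S_j,\qquad
I^{r,\alpha}_j=\frac{e^{\alpha_r u^r_j}}{\sum_i e^{\alpha_r u^r_i}},\qquad
u^{r+1}_j=\Phi(u^r_j,I^{r,\alpha}_j).
\end{equation}
We call $u^r_j$ the \emph{value} and $I^{r,\alpha}_j$ the \emph{weight} of document $j$ in round $r$.
\end{definition}

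SmoothI, with its parameter $\delta\in(0,1/2)$, uses the logits $\alpha S_j\prod_{l<r}(1-I^{l,\alpha}_j-\delta)$. It is the case $\Phi(u,p)=u\,(1-\frac{p}{1-\delta})$ and $\lambda=1-\delta$. N$^3$ is the case $\Phi(u,p)=u+\log(1-p)$ and $\lambda=1$.

\paragraph{Variation.}
Fix a \emph{list} $t_1\ge\dots\ge t_{N-1}$ of scores for documents $1,\dots,N-1$, set $t_N=0$, and give document $0$ a variable score $\theta$. The \emph{variation} of a path of vectors is half its $\ell_1$ length. We denote by $V^\alpha_K$ the variation of $\theta\mapsto I^{K,\alpha}$ on $(0,1]$. For a smooth mask,
\[
V^\alpha_K=\frac12\int_0^1\Big\|\frac{\partial I^{K,\alpha}}{\partial\theta}\Big\|_1\,d\theta .
\]
A \emph{window} is an interval $[a,b]\subseteq[0,1]$ with $a<b$. The list is \emph{$w$-spread} in the window if the sequence $b,t_1,\dots,t_K,\max\{a,t_{K+1}\}$ decreases by at least $w>0$ at each step. It is \emph{spread} if this holds for some $w>0$. On a spread list, rank $K$ is held by document $K$, then $0$, then $K-1$, so the true indicator has variation $2$.

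\paragraph{Zooming.}
The affine change of values that sends $[a,b]$ to $[0,1]$ turns a mask into another mask, multiplies $\alpha$ by $b-a$, and preserves all weights. Our proofs use these zoomed coordinates. A document is \emph{live} if its value is positive, and \emph{dead} otherwise. Live values never increase. As long as some document is live, dead documents have weight at most $1/2$ and stay dead.

We call a mask \emph{eager} if $\Phi(\cdot,p_0)\le0$ on $(0,1]$ for some $p_0<1/2$. We call it \emph{lazy} if $\Phi(u,1/2)=u$ on $(0,1]$ and $\Phi(\cdot,p_1)\le0$ on $(0,1]$ for some $p_1<1$. It is \emph{$B$-Lipschitz} if $\Phi^+$ is $B$-Lipschitz in each variable on $[0,1]\times[0,1)$. In that case $B\ge1$, and we set $\Phi^+(u,1)=0$.

\begin{lemma}\label{lem:zoom}
Every mask becomes eager or lazy after zooming on some window.
\end{lemma}
\begin{proof}
If $\Phi(b,1/2)<b$ for some $b\in(0,1]$, continuity gives $a\in(0,b)$ and $p_0<1/2$ with $\Phi(\cdot,p_0)\le a$ on $[a,b]$. Otherwise $\Phi(u,1/2)=u$ on $(0,1]$. The relatively open sets $\{u\in[1/2,1]:\Phi(u,p)<1/2\}$ increase with $p$ and cover $[1/2,1]$, so one of them is the whole window.
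\end{proof}

Zooming on $[1/2,1]$ turns SmoothI and N$^3$ into
\begin{equation}\label{eq:zoomed}
\Phi(u,p)=u-\frac{(1+u)\,p}{1-\delta}
\qquad\text{and}\qquad
\Phi(u,p)=u+2\log(1-p).
\end{equation}
These masks are eager, with $p_0=(1-\delta)/2$ and $p_0=2/5$ respectively. Both are $4$-Lipschitz and satisfy $\Phi(u,p)\le u-p$ for $u\in(0,1]$.

\section{Oscillations of Smooth Rank Indicators}
\label{sec:osc}

The mechanism is already visible at rank $2$. As $\theta$ increases, the second row should select documents $2,0,1$ in this order. At $\theta=t_1$, however, documents $0$ and $1$ share the first row, and an eager mask removes both. The second row therefore selects $2,0,2,1$. During each of these three changes, some value travels across the whole remaining list, and the next round reacts to it just as the first round reacted to $\theta$.

\subsection{Generalization to Rank $K$}

Our first theorem shows that each round triples the number of changes.

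\begin{theorem}\label{th:eager}
Let $\Phi$ be eager, let the list be $w$-spread in $[0,1]$, and put $\epsilon=Ne^{-\alpha_Kw/4}$. Assume that
\begin{equation}\label{eq:cond}
\epsilon\le1-2p_0
\qquad\text{and}\qquad
u-\Phi(u,\epsilon)\le\frac{w}{4K}\quad\text{for all }u\in(0,1].
\end{equation}
Then there are $3^{K-1}+1$ increasing values of $\theta\in[0,1]$ at which $I^{K,\alpha}_K$ is alternately at least $1-\epsilon$ and at most $\epsilon$. In particular, $V^\alpha_K\ge(1-2\epsilon)\,3^{K-1}$.
\end{theorem}

\begin{proof}
We claim that, for every $\theta$, at the start of round $r\le K$:
\begin{itemize}
\item[(a)] each document $i$ with $r\le i\le K$ has its value in $[t_i-\frac{(r-1)w}{4K},\,t_i]$;
\item[(b)] at most one of the documents $0,\dots,r-1$ is live. We call it the \emph{carrier}.
\end{itemize}
This is clear for $r=1$. Suppose it holds for $r$. All documents other than $r$ and the carrier lie at least $3w/4$ below document $r$, so their total weight is at most $\epsilon$. By \eqref{eq:cond}, this gives (a) for $r+1$. The higher of document $r$ and the carrier has weight at least $(1-\epsilon)/2\ge p_0$ and dies, which gives (b). If they are tied, both die.

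Let $y_r(\theta)=\max_{j<r}(u^r_j)^+$, a continuous function of $\theta$. Say that $\theta$ is \emph{$r$-low} if $y_r=0$, and \emph{$r$-high} if $y_r\ge t_r+w/4$. Let $r<K$. An $r$-low point is $(r+1)$-low, since document $r$ dies. At an $r$-high point, document $r$ has weight at most $\epsilon$, so $y_{r+1}\ge t_r-w/4$ and the point is $(r+1)$-high.

Now move from an $r$-low point to an $r$-high point. The continuous function $y_r-u^r_r$ starts at or below $-3w/4$ and ends above $0$. It therefore takes the value $-w/4$ at some $\theta'$, and later the value $0$ at some $\theta''$. At $\theta'$ the carrier has value at least $t_r-w/2$ and weight at most $\epsilon$. Hence $y_{r+1}\ge t_r-3w/4\ge t_{r+1}+w/4$, and $\theta'$ is $(r+1)$-high. At $\theta''$ both documents die, so $\theta''$ is $(r+1)$-low. Each alternation between low and high thus produces three in the next round.

The point $0$ is $1$-low and the point $1$ is $1$-high, so there are $3^{K-1}$ alternations in round $K$. Finally, $I^{K,\alpha}_K\ge1-\epsilon$ at $K$-low points and $I^{K,\alpha}_K\le\epsilon$ at $K$-high points.
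\end{proof}

By uniform continuity, \eqref{eq:cond} holds for all large $\alpha$. For SmoothI and a list that is $\Delta$-spread in $[1/2,1]$, Eq.~\eqref{eq:zoomed} shows that it holds as soon as
\begin{equation}\label{eq:thr}
\alpha\,(1-\delta)^{K-1}\Delta\ \ge\ 4\log\frac{8KN}{\delta\Delta}.
\end{equation}
For comparison, the accuracy guarantee of \cite[Theorem 2]{smoothi} asks $\alpha$ to exceed about $2^{K}$ divided by the smallest score gap. Theorem~\ref{th:eager} needs no special list, so it also applies to random scores.

\begin{corollary}\label{cor:random}
Let the $N$ scores be independent and uniform on $[1/2,1]$. If \eqref{eq:thr} holds with $\Delta=\frac1{4(K+1)N}$, then SmoothI satisfies $\mathbb E\,\|\partial I^{K,\alpha}/\partial S_0\|_1\ge3^{K-1}$.
\end{corollary}
\begin{proof}
The other $N-1$ scores cut the window into $N$ intervals, each shorter than $\Delta$ with probability at most $2N\Delta$. They therefore form a $\Delta$-spread list with probability at least $1/2$. Given such a list, the expectation over $S_0$, which has density $2$, is at least $4(1-2\epsilon)3^{K-1}$, and $\epsilon\le1/4$.
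\end{proof}

\subsection{A Truncated Recursion}

Upper bounds are easier to prove when documents far from the top receive no weight at all. Let $\Phi$ be $B$-Lipschitz, fix $h>0$, and put $\tau_r=e^{-\alpha_rh}$. The \emph{truncated recursion} is
\[
\tilde u^1_j=(u^1_j)^+,\qquad
\tilde I^r_j\ \propto\ \big(e^{\alpha_r(\tilde u^r_j-\max_i\tilde u^r_i)}-\tau_r\big)^+,\qquad
\tilde u^{r+1}_j=\Phi^+(\tilde u^r_j,\tilde I^r_j),
\]
where each row sums to $1$. A document at distance $d$ below the top has weight at most $e^{-\alpha_rd}$. If $d\ge h$, it has weight $0$ and keeps its value. The next lemma shows that truncation is harmless when $\alpha$ is large.

\begin{lemma}\label{lem:trunc}
Suppose that $\alpha\ge1$, that all initial values are at most $1$, and that $\max_j\tilde u^r_j\ge h$ for all $r\le K$. If
$E:=4N(3B\alpha)^{K-1}e^{-\alpha_Kh/2}\le h$,
then $\|I^{r,\alpha}-\tilde I^r\|_1\le E$ for all $r\le K$.
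\end{lemma}
\begin{proof}
Let $e_r=\|(u^r)^+-\tilde u^r\|_\infty$, $\xi=4Ne^{-\alpha_Kh/2}$ and $D_r=\xi+2\alpha e_r$. We show by induction that $D_r\le(3B\alpha)^{r-1}\xi$, starting from $e_1=0$. This bound gives $e_r\le h/2$, so $\max_ju^r_j\ge h/2$.

Non-zero non-negative vectors $x,x'$ satisfy $\big\|\frac{x}{\|x\|_1}-\frac{x'}{\|x'\|_1}\big\|_1\le2\frac{\|x-x'\|_1}{\|x\|_1}$. Replacing $u^r$ by $(u^r)^+$ therefore changes the softmax by at most $\xi/2$ in $\ell_1$ norm. Replacing $(u^r)^+$ by $\tilde u^r$ changes it by at most $2\alpha e_r$, and truncating changes it by at most $\xi/2$. Hence $\|I^{r,\alpha}-\tilde I^r\|_1\le D_r$.

Dead documents stay dead, so $(u^{r+1}_j)^+=\Phi^+((u^r_j)^+,I^{r,\alpha}_j)$ for all $j$. Thus $e_{r+1}\le B(e_r+D_r)$, and $D_{r+1}\le BD_r+2B\alpha D_r\le3B\alpha D_r$.
\end{proof}

When only two documents can receive weight and their values differ by $d\ge0$, the lower one receives
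\[
\rho_r(d)=\frac{(e^{-\alpha_rd}-\tau_r)^+}{1-\tau_r+(e^{-\alpha_rd}-\tau_r)^+}.
\]
This function decreases from $\rho_r(0)=1/2$ to $\rho_r(h)=0$. Differentiation shows that $-\rho_r'\ge\alpha_r\rho_r(1-\rho_r)$ on $[0,h)$, and that $\rho_r$ is convex where $e^{-\alpha_rd}\le1-2\tau_r$.

Suppose in addition that $\Phi$ is eager, and that the two documents are a carrier of value $y$ and a document of value $t\ge h$. The higher one dies. The other becomes the new carrier, with value
\begin{equation}\label{eq:F}
F_r(y;t)=\Phi^+\big(\min\{y,t\},\,\rho_r(|y-t|)\big).
\end{equation}
The value $0$ stands for the absence of a carrier. The map $F_r(\cdot\,;t)$ is continuous, equals $y$ for $y\le t-h$, vanishes at $y=t$, and equals $t$ for $y\ge t+h$.

\subsection{The Best Possible Mask}

An eager mask removes both documents of a tie, so a lazy mask is the natural remedy. It lowers the growth rate from $3$ to $1+\sqrt2$, and no mask does better. Recall that the Pell numbers are defined by $\Pell_0=0$, $\Pell_1=1$ and $\Pell_k=2\Pell_{k-1}+\Pell_{k-2}$.

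\begin{theorem}\label{th:pell}
Let $2\le K<N$.
\begin{itemize}
\item[(i)] For every mask and every $\lambda\in[1/2,1]$, there is a window in which every spread list satisfies $\liminf_{\alpha\to\infty}V^\alpha_K\ge\Pell_K$.
\item[(ii)] For $\Phi^\star(u,p)=u-2(2p-1)^+$ and every $\lambda\in[1/2,1]$, every list spread in $[0,1]$ satisfies $\lim_{\alpha\to\infty}V^\alpha_K=\Pell_K$.
\item[(iii)] For SmoothI and N$^3$, every list spread in $[1/2,1]$ satisfies $\lim_{\alpha\to\infty}V^\alpha_K=3^{K-1}$.
\end{itemize}
\end{theorem}

\begin{table}[h]
\centering
\caption{Limiting variation of row $K$ on the lists of Theorem~\ref{th:pell}.}
\begin{tabular}{@{}lrrrr@{}}
\toprule
 & $K=2$ & $K=3$ & $K=5$ & $K=10$\\ \midrule
True rank indicator & 2 & 2 & 2 & 2\\
Optimal mask $\Phi^\star$ & 2 & 5 & 29 & 2,378\\
SmoothI and N$^3$ & 3 & 9 & 81 & 19,683\\ \bottomrule
\end{tabular}
\end{table}

\begin{proof}
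\textbf{Lower bounds.} We zoom as in Lemma~\ref{lem:zoom}. Theorem~\ref{th:eager} covers eager masks, since $3^{K-1}\ge\Pell_K$, and it gives the lower bound in (iii). It remains to treat lazy masks, which include $\Phi^\star$.

Let the list be $w$-spread and put $h=w/(K+3)$. Take $\alpha$ so large that $\epsilon:=Ne^{-\alpha_Kh}\le1-p_1$. Then a live document moves only if it is strictly on top, and a document that leads all others by $h$ dies.

We consider two kinds of continuous paths of value vectors at the start of a round $r\le K$. Each has a \emph{level} $m\le r$, and all values are at most $1$.
\begin{itemize}
\item In a \emph{sweep}, documents $m,m+1,\dots$ have their initial values, one further document has value $y$, and all others are dead. The sweep is \emph{full} if $y\le0$ at one end and $y\ge t_m+h$ at the other.
\item In a \emph{duel}, documents $m+1,m+2,\dots$ have their initial values, two further documents have values $x,y$ with $0\le x-y\le h$ and $y\ge t_m-rh$, and all others are dead. The duel is \emph{full} if $x-y=0$ at one end and $x-y=h$ at the other.
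\end{itemize}
In a duel, $y\ge t_{m+1}^++3h$. For $k=K+1-r$, let $\mathsf S_k$ and $\mathsf D_k$ be the infima of the variation of row $K$ over full sweeps and full duels in round $r$. Put $\mathsf S_0=0$. We claim that
\begin{equation}\label{eq:pellrec}
\mathsf D_1\ge\tfrac12-\epsilon,\qquad
\mathsf S_k\ge\mathsf S_{k-1}+2\mathsf D_k\quad(k\ge1),\qquad
\mathsf D_k\ge\mathsf D_{k-1}+\mathsf S_{k-2}\quad(k\ge2).
\end{equation}

The first inequality holds because the weight of the upper document goes from at most $1/2$ to at least $1-\epsilon$.

For the second, a full sweep contains three arcs with disjoint interiors. The first runs from the end where $y\le0$ until $y$ first reaches $t_m-h$. Document $m$ dies along this arc, so if $k\ge2$ the arc becomes a full sweep of level $m+1$ in the next round. Along the other two arcs, $y$ crosses $[t_m-h,t_m]$ and $[t_m,t_m+h]$ without leaving them. These arcs are full duels.

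For the third, follow a full duel from its tied end and apply one round. The value $y$ does not move, and $x$ becomes some $x'$. At the tied end $x'=y$, and at the other end $x'\le0$. So $y-x'$ goes continuously from $0$ to at least $3h$. Take the first time it equals $h$, and the last earlier time it equals $0$. The arc between them is a full duel in round $r+1$. Next, take the arc from the last time $y-x'=h$ to the end. Along it, the document of value $y$ leads by $h$ and dies in round $r+1$, while $x'$ goes from $y-h\ge t_{m+1}+h$ to at most $0$. If $k\ge3$, this arc is a full sweep of level $m+1$ in round $r+2$. This proves \eqref{eq:pellrec}.

With equalities and $\epsilon=0$, the relations \eqref{eq:pellrec} give $\mathsf S_1=1$ and $\mathsf S_k-\mathsf S_{k-1}=(\mathsf S_{k-1}-\mathsf S_{k-2})+2\mathsf S_{k-2}$, which is the Pell recurrence. Since $\theta\in[0,1]$ is a full sweep in round $1$, we get $V^\alpha_K\ge(1-2\epsilon)\Pell_K$.

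\medskip
\textbf{Reduction of the upper bounds to the truncated recursion.} For the three masks in (ii) and (iii), each function $(\theta,\alpha)\mapsto I^{K,\alpha}_j$ is definable in the real field with exponentiation. This structure is o-minimal \cite{wilkie}. In an o-minimal structure, the members of a definable family of functions of one variable have a uniformly bounded number of monotone pieces \cite[Chapter 3]{vdd}. So $\theta\mapsto I^{K,\alpha}_j$ has at most $M$ monotone pieces, with $M$ independent of $\alpha$, and its length is a sum of at most $M$ absolute increments.

We keep $h=w/(K+3)$. In the truncated recursion, at most one of the documents $1,\dots,K$ receives weight for the first time in any given round, because their initial values are $w$ apart. So the top value is at least $t_K\ge h$ up to round $K$. Lemma~\ref{lem:trunc} then gives $V^\alpha_K\le\tilde V+NME$ for large $\alpha$, where $\tilde V$ is the variation of $\tilde I^K$. Since $E\to0$, it suffices to bound $\tilde V$.

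\medskip
\textbf{Upper bound in (ii).} Call a sweep \emph{monotone} if $y$ is monotone along it. Call a duel \emph{monotone} if $d=x-y$ is monotone along it and $y$ is a $2$-Lipschitz function of $d$. Let $\mathsf S_k$ and $\mathsf D_k$ now be the suprema of the variation of $\tilde I^K$ over monotone sweeps and duels, full or not. We prove the reverse of \eqref{eq:pellrec} with $\epsilon=0$.

Along a monotone duel, the lower weight $\rho_r(d)\in[0,1/2]$ is monotone, so $\mathsf D_1\le1/2$.

Cut a monotone sweep where $y=t_m-h$, $t_m$ and $t_m+h$. On the lowest part, row $r$ is constant and the next values form a monotone sweep. The two middle parts are monotone duels. On the highest part, the moving document has weight $1$ and dies, so all rows are constant. Hence $\mathsf S_k\le\mathsf S_{k-1}+2\mathsf D_k$.

Consider a monotone duel with $k\ge2$. Where $\rho_r(d)\le1/4$, the upper document dies. The lower one then has weight $1$ and dies too, so all rows after row $r$ are constant. Where $\rho_r(d)\ge1/4$, the upper value becomes
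\[
x'=(y-z)^+,\qquad z=2\big(1-2\rho_r(d)\big)-d .
\]
Here $z(0)=0$ and $z'(d)\ge3\alpha_r/4-1\ge4$ for large $\alpha$. Therefore $y$ is a $\frac12$-Lipschitz function of $z$, and $x'$ is a non-increasing $\frac32$-Lipschitz function of $z$. The part $z\le h$ is a monotone duel in round $r+1$. On the part $z\ge h$, row $r+1$ is constant, the document of value $y$ dies, and a monotone sweep remains. Hence $\mathsf D_k\le\mathsf D_{k-1}+\mathsf S_{k-2}$, and $\tilde V\le\Pell_K$.

\medskip
\textbf{Upper bound in (iii).} We use the zoomed masks \eqref{eq:zoomed}. In round $r$, only the carrier and document $r$ can receive weight. So the value of the carrier satisfies $y_1=\theta^+$ and $y_{r+1}=F_r(y_r;t_r)$.

The map $F_r(\cdot\,;t_r)$ is non-decreasing on $[t_r,1]$. On $[0,t_r]$, it vanishes once $\rho_r(t_r-y)\ge p_0$. Before that point, $y\mapsto\rho_r(t_r-y)$ is non-negative, non-decreasing and, for large $\alpha$, convex. Both formulas in \eqref{eq:zoomed} then make $y\mapsto\Phi(y,\rho_r(t_r-y))$ concave. Thus $F_r(\cdot\,;t_r)$ has at most three monotone pieces, and $y_K$ has at most $3^{K-1}$.

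In row $K$, the weight of document $K$ is a monotone function of $y_K$, and the remaining weight goes to the carrier. The identity of the carrier can change only where $y_r=t_r$ for some $r<K$. Near such a point, $y_K$ is close to $0$ and the carrier has no weight. So each monotone piece contributes at most $1$, and $\tilde V\le3^{K-1}$.
\end{proof}

\subsection{Stabilization by Keeping the Scores}

Recursion \eqref{eq:rec} stores the score of a document and the weight it has already received in a single number. The oscillations can be avoided by storing the two separately. Consider the classical recursion of conditional Poisson sampling \cite{cdl}:
\[
x_j=e^{\alpha S_j},\qquad \pi^0_j=0,\qquad
\pi^r_j=r\,\frac{x_j(1-\pi^{r-1}_j)}{\sum_ix_i(1-\pi^{r-1}_i)} .
\]
It also costs one softmax per round. By induction, $\pi^r_j=x_j\sigma_{r-1}(x_{-j})/\sigma_r(x)$, where $\sigma_r$ is the elementary symmetric polynomial and $x_{-j}$ omits coordinate $j$. For distinct scores, $\pi^r$ therefore tends to the indicator of the top $r$ documents, and $\pi^r-\pi^{r-1}\to I^r$.

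Newton's inequalities $\sigma_{r-1}^2\ge\sigma_r\sigma_{r-2}$ show that the odds $x_j\sigma_{r-1}(x_{-j})/\sigma_r(x_{-j})$ of $\pi^r_j$ are non-decreasing in $r$, and non-increasing in $x_0$ for $j\ne0$. So $\pi^K-\pi^{K-1}$ is a probability vector, and the variation of each $\pi^r$ equals the increase of $\pi^r_0$, which is at most $1$. The row $\pi^K-\pi^{K-1}$ thus has variation at most $2$ for every list and every $\alpha$.

\section{Application to IR Metrics}
\label{sec:ir}

The oscillations pass directly to the metrics. Take SmoothI on a list that is $\Delta$-spread in $[1/2,1]$, assume \eqref{eq:thr}, and let document $K$ be the only relevant one. By the proof of Theorem~\ref{th:eager}, its weight is at most $\epsilon\le1/(8K)$ in each round before the last. So $K\cdot\text{P@}K^\alpha$ alternates $3^{K-1}$ times between values above $7/8$ and below $1/8$. The true P@$K$ changes once.

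We now show that the peaks of different queries can be made compatible or incompatible at will. By \eqref{eq:zoomed}, the next theorem applies to SmoothI and N$^3$ on the window $[1/2,1]$.

\begin{theorem}\label{th:graph}
Let $\Phi$ be an eager, $B$-Lipschitz mask with $\Phi(u,p)\le u-p$ for $u\in(0,1]$. There is a constant $C$, depending only on $B$, with the following property. Let $G$ be a graph on $\{1,\dots,n\}$, let $K=n+1$, and assume $\alpha_K\ge CK^5$. Then there are $n$ queries, each with at most $2K+1$ documents, one relevant document, one score equal to $\theta$ and all other scores constant, such that the functions $H_v(\theta)=K\cdot\text{\emph{P@}}K^\alpha_v$ satisfy:
\begin{itemize}
\item[(i)] for every $\theta\in[0,1]$, all $H_v(\theta)$ are at most $2$, and $\{v:H_v(\theta)>\frac1{8K}\}$ is an independent set of $G$;
\item[(ii)] for every independent set $J$, there is a $\theta\in[0,1]$ with $H_v(\theta)\ge\frac78$ for $v\in J$ and $H_v(\theta)\le\frac1{8K}$ for $v\notin J$.
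\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Construction.} Put
\[
\eta=(50BK)^{-2},\qquad h=\frac{\eta}{7K},\qquad s_i=\eta-6ih\quad(1\le i\le K),
\]
so that $s_K=Kh$. Besides the document of score $\theta$, query $v$ contains:
\begin{itemize}
\item for each $i<v$, a \emph{pivot} of score $s_i-3h$ if $i$ is adjacent to $v$, and of score $s_i$ otherwise;
\item a \emph{guard} of score $s_v-g_v$, where $e^{-\alpha_vg_v}\in[12\eta^2,24\eta^2]$;
\item the relevant document, of score $s_v-g_v-f_v$, where $e^{-\alpha_vf_v}\in[4\eta,8\eta]$;
\item $K$ \emph{fillers} of scores $h,2h,\dots,Kh$.
\end{itemize}
We have $\alpha\le2^K\alpha_K$ and $1/h=17500B^2K^3$. For $C$ large enough, $\alpha_K\ge CK^5$ therefore gives $\tau_r\le\eta^3$ for $r\le K$, and $E\le h$ in Lemma~\ref{lem:trunc}. In particular, $g_v+f_v\le h$.

We analyze the truncated recursion. In any round, at most one filler receives weight for the first time, so the top value is at least $h$ up to round $K$. Dead documents thus have weight $0$. By Lemma~\ref{lem:trunc}, $H_v$ is within $Kh\le\frac1{16K}$ of its truncated version $\tilde H_v$. Since $\Phi(u,p)\le u-p$, a document of value at most $\eta$ dies once it has received total weight $\eta$. Hence $\tilde H_v\le1+\eta$ and $H_v\le2$.

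In a round $i<v$, only the carrier and pivot $i$ can receive weight. So the value of the carrier starts at $y_1=\theta$ and follows \eqref{eq:F}, with $t$ the score of pivot $i$. Say that query $v$ \emph{hits} if $|y_v-s_v|<2h$.

\medskip
\textbf{A query that does not hit has $H_v\le\frac1{8K}$.} If $y_v\le s_v-2h$, the guard and the relevant document share all the weight in round $v$. If $y_v\ge s_v+2h$, the carrier takes all the weight and dies, and they share all the weight in round $v+1$. In the round $r$ concerned, $e^{-\alpha_rf_v}\in[4\eta,\sqrt{8\eta}]$ because $\lambda\ge1/2$. The relevant document receives $\rho_r(f_v)\in[\eta,\sqrt{8\eta}]$ and dies. Thus $\tilde H_v\le\sqrt{8\eta}\le\frac1{16K}$.

\medskip
\textbf{Adjacent queries cannot both hit.} Say that query $v$ \emph{escapes} if $y_i\ge s_i+2h$ for some $i\le v$. If $i<v$, then $y_{i+1}$ is the score of pivot $i$, which is at least $s_{i+1}+3h$. The inequality therefore persists, and a query that escapes does not hit.

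Suppose that two queries $v'<v$ both hit. We claim that their sequences $y_i$ agree for $i\le v'$. Otherwise, they share a value $y_i=y$ for some $i<v'$ but have different values $y_{i+1}$. Their pivots $i$ then differ, and $y>s_i-4h$. If $y\ge s_i-2h$, the query with pivot $s_i-3h$ has $y_{i+1}=s_{i+1}+3h$. If $y<s_i-2h$, the query with pivot $s_i$ has $y_{i+1}=y>s_{i+1}+2h$. In both cases one query escapes, which proves the claim.

It follows that $y_{v'}>s_{v'}-2h$ in query $v$. If $v'$ were adjacent to $v$, pivot $v'$ of query $v$ would have score $s_{v'}-3h$, and query $v$ would escape. This proves (i).

\medskip
\textbf{Choice of $\theta$ for an independent set $J$.} Put $z_K=s_K$ and define $z_n,\dots,z_1$ backwards. If $i\notin J$, let $z_i=z_{i+1}$. If $i\in J$, choose $z_i\in[s_i-h,s_i]$ with $F_i(z_i;s_i)=z_{i+1}$. This is possible because $F_i(\cdot\,;s_i)$ goes continuously from $s_i-h$ to $0$ on that interval, and $s_K\le z_{i+1}\le s_{i+1}$ by induction. Set $\theta=z_1$.

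For $i\notin J$, both possible pivots leave $z_i$ unchanged. So query $v$ has $y_i=z_i$ for all $i\le v$, unless some $i\in J$ with $i<v$ is adjacent to $v$, in which case it escapes. If $v\notin J$, the query either escapes or has $y_v\le s_v-6h$, so it does not hit.

If $v\in J$, then $y_v=z_v$. Put $\rho=\rho_v(s_v-z_v)$ and $x=e^{-\alpha_v(s_v-z_v)}$. The weight $\rho$ lowers $z_v$ by at least $5h$ and leaves it positive, so $5h/B\le\rho\le\eta$. As $\rho\le x\le2\rho+\tau_v$, we get $5h/B\le x\le3\eta$. The ratio $\kappa=e^{-\alpha_vg_v}/x$ therefore satisfies
\[
4\eta\le\kappa\le34BK\eta<1 .
\]
In round $v$, the carrier is on top, and only the guard and the relevant document share weight with it. The carrier has weight at least $1/3$ and dies. The guard has weight at least $(\kappa-\tau_v)/3\ge\eta$ and dies. The relevant document has weight at most $8\eta\kappa$, so it moves down by at most $272B^2K\eta^2\le h$. In round $v+1\le K$ it leads by more than $h$ and receives weight $1$. Hence $\tilde H_v\ge1$, which proves (ii).
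\end{proof}

Consider now \emph{line search}: given $K$ and $Q$ queries whose scores are rational affine functions of $\theta$, maximize a metric over an interval of $\theta$. For the true metrics, with ties broken by index, the rankings change at no more than $QN^2/2$ points. Enumerating these points solves the problem in polynomial time, as is well known \cite{och,tan}. For the smooth metrics the situation is different.

\begin{corollary}\label{cor:np}
Consider N$^3$, or SmoothI with a fixed rational $\delta$, and let $\alpha$ be part of the input. For every $\varepsilon>0$, it is NP-hard to approximate the optimal value of line search for $\text{\emph{P@}}K^\alpha$ or $\text{\emph{NDCG@}}K^\alpha$ within a factor $Q^{1-\varepsilon}$. This holds even if each query has one relevant document and one non-constant score.
\end{corollary}
\begin{proof}
Zuckerman \cite{zuck}, building on H\aa stad \cite{hastad}, proved that for every $\varepsilon>0$ it is NP-hard to approximate the independence number $\iota(G)$ of an $n$-vertex graph within $n^{1-\varepsilon}$. Apply Theorem~\ref{th:graph} on the window $[1/2,1]$, with $B=4$ and $C$ an integer. We take $\alpha=2CK^5$ for N$^3$ and $\alpha=2^KCK^5$ for SmoothI. The conditions on $g_v$ and $f_v$ leave a factor $2$ of slack, so rational scores can be computed in polynomial time. We obtain $Q=n$ and
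\[
\tfrac78\,\iota(G)\ \le\ \max_\theta\sum_vH_v(\theta)\ \le\ 2\iota(G)+\tfrac18 .
\]
This settles P@$K^\alpha$. Since $x\log 2\le2^x-1\le x$ on $[0,1]$, the NDCG@$K^\alpha$ of query $v$ lies between $H_v\log2/\log_2(K+1)$ and $H_v$. Constant and logarithmic factors are absorbed by decreasing $\varepsilon$.
\end{proof}

Taking a graph with no edges shows that smoothing also increases the capacity of a ranker to fit its training queries.

\begin{corollary}\label{cor:shatter}
Under the assumptions of Theorem~\ref{th:graph}, there are $K-1$ queries of length at most $2K+1$ on which the single parameter $\theta$ realizes all $2^{K-1}$ patterns of the outcomes $H_v\ge7/8$ and $H_v\le1/8$.
\end{corollary}

For a true metric, one parameter realizes at most $QN^2+1$ patterns on $Q$ queries. It can therefore shatter only $O(\log K)$ queries of this length.

\section{Related Work}
\label{sec:rel}

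The softmax-and-mask recursion was proposed for nearest neighbor selection by Pl\"otz and Roth \cite{n3}, who noted its pointwise convergence. Thonet et al.~\cite{smoothi} introduced their mask together with quantitative convergence bounds and the metrics \eqref{eq:metrics}. The closest negative result that we know of is due to Xie and Ermon \cite{xie}. They prove that the summed rows of N$^3$ preserve the order of the scores when $\alpha\le1$, and they give a two-item example where this fails at a larger $\alpha$. Pietruszka et al.~\cite{halving} replace an iterated softmax by a tournament, partly to shorten the chain of backpropagation. We are not aware of an earlier lower bound for these recursions that grows exponentially with $K$, or of one that holds for all masks.

On the positive side, Tewari and Chaudhuri \cite{tewari} bound the Lipschitz constant of smoothed DCG at rank $1$ and deduce generalization bounds. Goldberg et al.~\cite{goldberg} show that the inclusion probabilities of softmax sampling without replacement are $O(\alpha)$-Lipschitz in $\ell_1$, for every $K$. N$^3$ is obtained from this sampling process by replacing each sample with its expectation, and our results show the cost of that replacement. NeuralSort \cite{neuralsort}, SoftSort \cite{softsort}, optimal transport \cite{ot} and LapSum \cite{lapsum} do not have the form \eqref{eq:rec}, and our lower bounds do not concern them.

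Our proofs borrow from one-dimensional dynamics. The covering argument by intermediate values is classical \cite{liyorke}. Telgarsky \cite{telgarsky} and Chatziafratis et al.~\cite{chatz} count the oscillations of iterated folds to separate deep from shallow networks, and Koiran and Sontag \cite{koiran} use iterated maps to decode many bits from one parameter. Metz et al.~\cite{metz} discuss chaos as a cause of exploding gradients. In the constructions of \cite{telgarsky,chatz,koiran}, the network is designed to fold. Here the map is fixed, the folds follow from Definition~\ref{def:mask}, and only the scores are chosen.

\section{Conclusion}
\label{sec:concl}

We determined how much the regularity of SmoothI can be improved by changing its mask. On lists spread in $[1/2,1]$ its limiting variation at rank $K$ is $3^{K-1}$, and the best worst-case value for any mask is $\Pell_K$. The same mechanism makes line search on its smooth metrics NP-hard to approximate. A recursion that keeps the original scores has variation at most $2$, with the same number of softmax evaluations.

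These results concern large $\alpha$, where the approximation guarantees apply. The oscillations occupy a set of scores whose measure vanishes as $\alpha$ grows, so Corollary~\ref{cor:random} reflects rare, very large derivatives. This is compatible with the good empirical results of \cite{smoothi}, which were obtained with stop-gradient updates. Those updates leave the oscillating objective unchanged but do not follow its gradient. We have not determined the optimal rate for masks that may depend on the round or on $\alpha$.

\begin{thebibliography}{99}\small
\bibitem{chatz} V. Chatziafratis, S. G. Nagarajan, I. Panageas and X. Wang. Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. \emph{ICLR}, 2020.
\bibitem{cdl} X.-H. Chen, A. P. Dempster and J. S. Liu. Weighted finite population sampling to maximize entropy. \emph{Biometrika} 81, 1994.
\bibitem{ot} M. Cuturi, O. Teboul and J.-P. Vert. Differentiable ranking and sorting using optimal transport. \emph{NeurIPS}, 2019.
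\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{goldberg} A. Goldberg, G. Fanti and N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069, 2026.
\bibitem{neuralsort} A. Grover, E. Wang, A. Zweig and S. Ermon. Stochastic optimization of sorting networks via continuous relaxations. \emph{ICLR}, 2019.
\bibitem{hastad} J. H\aa stad. Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Mathematica} 182, 1999.
\bibitem{koiran} P. Koiran and E. D. Sontag. Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Applied Mathematics} 86, 1998.
\bibitem{liyorke} T.-Y. Li and J. A. Yorke. Period three implies chaos. \emph{American Mathematical Monthly} 82, 1975.
\bibitem{metz} L. Metz, C. D. Freeman, S. S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.
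\bibitem{och} F. J. Och. Minimum error rate training in statistical machine translation. \emph{ACL}, 2003.
\bibitem{halving} M. Pietruszka, \L. Borchmann and F. Grali\'nski. Successive halving top-$k$ operator. arXiv:2010.15552, 2020.
\bibitem{n3} T. Pl\"otz and S. Roth. Neural nearest neighbors networks. \emph{NeurIPS}, 2018.
\bibitem{softsort} S. Prillo and J. M. Eisenschlos. SoftSort: A continuous relaxation for the argsort operator. \emph{ICML}, 2020.
\bibitem{lapsum} \L. Struski et al. LapSum -- One method to differentiate them all: Ranking, sorting and top-$k$ selection. arXiv:2503.06242, 2025.
\bibitem{tan} M. Tan, T. Xia, L. Guo and S. Wang. Direct optimization of ranking measures for learning to rank models. \emph{KDD}, 2013.
\bibitem{telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{tewari} A. Tewari and S. Chaudhuri. Generalization error bounds for learning to rank: Does the length of document lists matter? \emph{ICML}, 2015.
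\bibitem{smoothi} T. Thonet, Y. G. Cinar, E. Gaussier, M. Li and J.-M. Renders. SmoothI: Smooth rank indicators for differentiable IR metrics. arXiv:2105.00942, 2021.
\bibitem{wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the AMS} 9, 1996.
\bibitem{xie} S. M. Xie and S. Ermon. Reparameterizable subset sampling via continuous relaxations. \emph{IJCAI}, 2019.
\bibitem{zuck} D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing} 3, 2007.
\end{thebibliography}

\end{document}
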